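# Inverse Poisson Flow Matching Is Stable: Entropy and Wasserstein Bounds for Every Auxiliary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Poisson Flow Matching (IPFM) distills an electrostatic generative model with auxiliary dimensionality $D$ into a few-step generator. Shlenskii and Korotin proved that, for an exact teacher and regular densities, its global minimizer is the data distribution. That theorem gives no information when the loss is positive or the teacher is imperfect. We prove quantitative bounds that cover both cases. With radial weight $1/r$ on $(0,\infty)$, the IPFM loss dominates the Kullback–Leibler divergence with constant one, for every $D$ and all probability measures. For $D\ge3$, this constant is optimal up to the factor $1-1/D$. For bounded data and $D\ge2$, the original uniformly weighted loss controls the squared Wasserstein distance $W_1^2$, with the optimal exponent and a constant proportional to the Gaussian width of the support. For an arbitrary measurable teacher, the problem on a compact convex domain has a unique solution whenever its value is finite, and the teacher's excess training loss bounds the error of that solution.

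## 1. Introduction

Diffusion models generate data by reversing a Gaussian perturbation. Their regression losses have a distributional meaning: the excess denoising error, integrated over noise levels, is a Kullback–Leibler (KL) divergence (Verdú, 2010). A related bound underlies likelihood training (Song et al., 2021).

Electrostatic models instead move samples along the field lines of a charge distribution (Xu et al., 2022). In PFGM++ (Xu et al., 2023), the field has $D$ auxiliary dimensions, the perturbation has Student tails, and diffusion is the limit $D\to\infty$. Shlenskii & Korotin (2025) introduced IPFM to distill these models. Their well-posedness theorem states that a generator whose flow equals the exact flow of the data has the data distribution.

Training, however, stops at a positive loss and uses a learned teacher. To interpret its outcome, one needs an inequality between the loss and a distance between distributions. The Gaussian argument relies on the drift being a multiple of the score, which fails at finite $D$. General ODE estimates involve the exponential of an integrated Lipschitz constant (Benton et al., 2024). We obtain such inequalities from the elliptic equation satisfied by the PFGM++ kernel, with no regularity assumption on the drift.

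**Our contributions** are the following.

- **Theory.** We prove an entropy inequality for Poisson flows of arbitrary measures (Theorem 3.1). We then establish KL and Wasserstein stability of IPFM (Theorem 3.2), and extend existence, uniqueness and stability to learned teachers (Theorem 3.3).
- **Sharpness.** Explicit examples show how close the constants and exponents are to optimal (§4). They also show that the worst-case KL stability constant grows polynomially in the data diameter at finite $D$, but exponentially in its square for diffusion.

## 2. Background

We fix notation for PFGM++ (§2.1), recall the inverse problem (§2.2), and review what is known for related models (§2.3).

### 2.1. Poisson Flows

**Perturbation kernel.** Fix integers $N,D\ge1$ and a maximal radius $R=r_{\max}\in(0,\infty)$. Throughout, $\sigma=r/\sqrt D$ and $\sigma_{\max}=R/\sqrt D$. The PFGM++ kernel is the probability density
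$$K_r(x)=c_{N,D}\,r^D(|x|^2+r^2)^{-(N+D)/2},\qquad x\in\mathbb R^N.$$
Equivalently, a clean point $y$ is perturbed to
$$x_r=y+\sigma Z,\qquad Z=SG,\qquad G\sim\mathcal N(0,I_N),\qquad D/S^2\sim\chi^2_D,$$
where $y$, $G$ and $S>0$ are independent. The coordinate $T=Z_1$ is a Student variable with $D$ degrees of freedom.

**Normalized flow.** For a Borel probability measure $\mu$, define the marginal, posterior, denoiser and flow by
$$\mu_r=K_r*\mu,\qquad \mu^{x,r}(dy)=\frac{K_r(x-y)\,\mu(dy)}{\mu_r(x)},\qquad \hat y_\mu=\int y\,d\mu^{x,r},\qquad f_\mu=\frac{x-\hat y_\mu}{\sigma}.$$
These exist for every $\mu$, since $K_r>0$ and $zK_r(z)$ is bounded.

### 2.2. The Inverse Poisson Flow Matching Problem

We write $\mu$ for the generator distribution and $\nu$ for the data distribution. A *teacher* is a Borel map $f:\mathbb R^N\times(0,\infty)\to\mathbb R^N$. It is *exact* if $f=f_\nu$.

**Definition 2.1** (IPFM Losses). Let $\ell_r(\mu;f)=\int|f_\mu(x,r)-f(x,r)|^2\mu_r(x)\,dx$, and set
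$$\mathcal L_{\rm unif}(\mu;f)=\frac1R\int_0^R\ell_r(\mu;f)\,dr,\qquad \mathcal L_{\log}(\mu;f)=\int_0^R\ell_r(\mu;f)\,\frac{dr}{r}.$$

The first loss is the objective of Shlenskii & Korotin (2025, Definition 3.1). The second uses one of the positive weightings that their method allows. Their Theorem 3.2 says that, under regularity conditions on the densities, a global minimizer of $\mathcal L_{\rm unif}(\cdot\,;f_\nu)$ equals $\nu$.

### 2.3. Relation to Diffusion Models and Other Inverse Problems

Let $\gamma_t=\mathcal N(0,t^2I)$. Let $d_G(t)$ be the mean squared difference, under $\mu*\gamma_t$, between the Gaussian denoisers of $\mu$ and $\nu$. For compactly supported laws, the mismatched estimation formula of Verdú (2010) gives
$$\mathrm{KL}(\mu*\gamma_t\,\|\,\nu*\gamma_t)=\int_t^\infty d_G(\tau)\,\tau^{-3}\,d\tau,\qquad t\ge0.\tag{1}$$
This covers $D=\infty$, where IPFM becomes a form of Score Identity Distillation (Zhou et al., 2024).

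Kornilov et al. (2026) formulate inverse distillation for general matching models. Li et al. (2026) show that its loss dominates KL for discrete diffusion with an exact teacher, by identifying the loss with a divergence between path measures. Korotin & Pammer (2025) prove uniqueness for inverse flow matching in the one-dimensional and Gaussian cases. Lee & Chun (2026) prove identifiability and stability for posterior-mean fields of Gaussian and Matérn kernels, a family that excludes $K_r$. We know of no earlier stability bound for IPFM at finite $D$.

## 3. Main Results

We begin with an inequality for arbitrary measures (§3.1). We then prove stability for bounded data (§3.2) and remove the assumption of an exact teacher (§3.3). The proofs are in Appendix A.

### 3.1. An Entropy Inequality for Poisson Flows

**Theorem 3.1** (The IPFM Loss Dominates Relative Entropy). *For all $N,D\ge1$ and all Borel probability measures $\mu,\nu$ on $\mathbb R^N$,*
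$$\mathrm{KL}(\mu\|\nu)\le\int_0^\infty\ell_r(\mu;f_\nu)\,\frac{dr}r.\tag{2}$$
*For every finite $R$,*
$$\int\mathrm{KL}(\mu^{x,R}\,\|\,\nu^{x,R})\,\mu_R(x)\,dx\le\mathcal L_{\log}(\mu;f_\nu).\tag{3}$$

Thus the Gaussian identity (1) at $t=0$ persists as an inequality, with the same constant, at every finite $D$.

Inequality (3) contains the theorem of Shlenskii and Korotin and removes its density assumptions. If either loss vanishes, then $\mu^{x,R}=\nu^{x,R}$ for some $x$. Dividing by $K_R(x-y)>0$ shows that $\mu$ and $\nu$ are proportional, hence equal.

**Idea of the proof.** Let $H(r)=\mathrm{KL}(\mu_r\|\nu_r)$, and let $I(r)$ be the relative Fisher information. The continuity equation and the elliptic equation for $K_r$ give, respectively,
$$H'(r)^2\le\frac{I(r)\,\ell_r}{D},\qquad H''(r)-\frac{D-1}{r}H'(r)\ge I(r).$$
Each type of computation has precedents. For the first, see Johnson (2013) and Albergo et al. (2025). For the second, see the de Bruijn identities for the Cauchy channel (Johnson, 2004) and for channels governed by second-order equations (Valero Toranzo et al., 2016). The new step is to eliminate $I$ between the two, which yields
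$$-rH'(r)\le\frac{D}{r^D}\int_0^r s^{D-1}\ell_s\,ds.$$
The right side is the average loss over the auxiliary ball of radius $r$ in $\mathbb R^D$.

### 3.2. Stability of the Inverse Problem

Let $\Omega\subset\mathbb R^N$ be compact and convex, with diameter $M$ and Gaussian width $w=\mathbb E\max_{v\in\Omega}\langle G,v\rangle$. Define
$$\kappa=\mathbb P\Big(|T|>\frac{M}{2\sigma_{\max}}\Big),\qquad \Gamma=1+\frac{M}{\sqrt{2\pi}\,\kappa\,\sigma_{\max}}.$$

**Theorem 3.2** (Quantitative Well-Posedness). *Let $\nu$ be supported in $\Omega$, and let $\mu$ be any probability measure on $\mathbb R^N$.*

*(a) For every $D\ge1$,*
$$\mathrm{KL}(\mu\|\nu)\le\kappa^{-1}\mathcal L_{\log}(\mu;f_\nu).$$

*(b) For every $D\ge2$,*
$$W_1(\mu,\nu)^2\le17\,\Gamma^2\,w\,\sigma_{\max}\,\mathcal L_{\rm unif}(\mu;f_\nu).$$

*(c) For $D=1$ and $L=\mathcal L_{\rm unif}(\mu;f_\nu)>0$, we have $W_1(\mu,\nu)\le C\sqrt L\,\log(e+1/L)$, where $C$ depends only on $N,M,R$.*

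The data may be discrete or lie on a manifold, and the generator is unrestricted. In (a) and (b), the ambient dimension enters only through $M$ and $w$. For the CIFAR-10 cube $\Omega=[-1,1]^{3072}$ with $\sigma_{\max}=80$, estimate (7) below gives $\kappa^{-1}<2.3$ and $\Gamma<2.3$ for every $D$.

### 3.3. Learned Teachers

A trained network need not be the flow of any distribution. Its error on the data, $\mathcal L(\nu;f)$, is its excess PFGM++ regression loss under the chosen weight.

**Theorem 3.3** (Well-Posedness for an Arbitrary Teacher). *Let $f$ be any teacher.*

*(a) Let $\mathcal L$ be either loss. Let $\mathcal C$ be a weakly closed convex set of probability measures on $\Omega$ with $\inf_{\mathcal C}\mathcal L(\cdot\,;f)<\infty$. Then $\mathcal L(\cdot\,;f)$ has a unique minimizer $\mu^*$ in $\mathcal C$, and*
$$\mathcal L(\mu;f_{\mu^*})\le\mathcal L(\mu;f)-\mathcal L(\mu^*;f)\qquad\text{for all }\mu\in\mathcal C.\tag{4}$$
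*Hence Theorem 3.2 holds on $\mathcal C$ with $\mu^*$ in place of $\nu$ and the optimality gap in place of the loss. In particular, if $\mathcal L=\mathcal L_{\log}$ and $\nu\in\mathcal C$, then*
$$\mathrm{KL}(\nu\|\mu^*)\le\kappa^{-1}\mathcal L_{\log}(\nu;f).$$

*(b) For all probability measures $\mu,\nu$ on $\Omega$,*
$$\mathrm{TV}(\mu,\nu)^2\le\kappa^{-1}\big[\mathcal L_{\log}(\mu;f)+\mathcal L_{\log}(\nu;f)\big],$$
*and, if $D\ge2$,*
$$W_1(\mu,\nu)^2\le34\,\Gamma^2w\,\sigma_{\max}\big[\mathcal L_{\rm unif}(\mu;f)+\mathcal L_{\rm unif}(\nu;f)\big].$$

Part (b) applies to any generator with outputs in $\Omega$, however it was trained. It bounds the generation error by the distillation loss plus the teacher's error. The latter is measured only on perturbed real data, so nothing is assumed about the teacher's accuracy on generated samples.

## 4. Sharpness Results

We examine three features of the bounds: the leading constant, the factor $\kappa$, and the form of the Wasserstein estimate.

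**The constant and the weight.** Rapidly oscillating perturbations nearly attain (2).

**Proposition 4.1** (Near-Optimality of the Constant). *Let $N\ge1$ and $D\ge3$, let $\Omega$ be a ball, and let $0<\varepsilon<1$. There are smooth densities $\nu,\mu^k$ supported in $\Omega$ such that*
$$\liminf_{k\to\infty}\frac{\mathrm{KL}(\mu^k\|\nu)}{\int_0^\infty\ell_r(\mu^k;f_\nu)\,dr/r}\ge\frac{1-\varepsilon}{1+\varepsilon}\Big(1-\frac1D\Big).$$
*Moreover, $\mathcal L_{\rm unif}(\mu^k;f_\nu)\to0$ while $\mathrm{TV}(\mu^k,\nu)\to\varepsilon/\pi$.*

The best constant in (2) therefore lies in $[1-1/D,1]$. At $D=128$, this determines it to within $0.8\%$. The uniform loss controls neither KL nor total variation, so Theorem 3.2(b) must use a weaker distance.

**The role of the auxiliary dimension.** The factor $\kappa$ measures how hard it is to detect a missing mode.

**Proposition 4.2** (Cost of a Missing Mode). *Let $|b-b'|=M>0$, $\nu=\frac12(\delta_b+\delta_{b'})$ and $\mu=\delta_b$, so that $\mathrm{KL}(\mu\|\nu)=\log2$. For $D\ge3$,*
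$$\mathcal L_{\log}(\mu;f_\nu)\le6\Big(1+\frac{M^2}{4R^2}\Big)\kappa.$$
*For Gaussian noise, the corresponding loss is at most $2\exp(-M^2/(8\sigma_{\max}^2))$.*

Thus Theorem 3.2(a) is optimal up to an absolute constant when $D\ge3$ and $M\le R$. As $M/\sigma_{\max}\to\infty$ at fixed $D$, its constant is $O((M/\sigma_{\max})^D)$. For diffusion, every valid constant is at least $\frac{\log2}{2}\exp(M^2/(8\sigma_{\max}^2))$.

**The exponent and the width.** The next example tests Theorem 3.2(b).

**Proposition 4.3** (Optimality of the Wasserstein Bound). *There is an absolute constant $c>0$ with the following property. For all $D,n\ge2$, there are $N$, a set $\Omega$ with $M=\sqrt2$ and $w\asymp\sqrt{\log n}$, and laws $\nu,\mu^\varepsilon$ on $\Omega$ such that, for all $R$ and all $0<\varepsilon\le\frac12$,*
$$W_1(\mu^\varepsilon,\nu)^2=\frac{\varepsilon^2}2\ge c\,w\,\sigma_{\max}\,\mathcal L_{\rm unif}(\mu^\varepsilon;f_\nu).$$

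When $\sigma_{\max}\ge M$, we have $\Gamma<2$. In that regime, Theorem 3.2(b) is attained up to an absolute constant, at arbitrarily small losses and arbitrarily large $w/M$.

## 5. Discussion and Limitations

**Potential impact.** The population IPFM loss, together with the teacher's excess loss, bounds the error of a distilled generator. The radial weight decides which error is controlled: uniform weighting gives $W_1$, and weight $1/r$ gives KL or total variation. Proposition 4.2 identifies a precise sense in which finite $D$ is better conditioned than diffusion.

**Limitations.** We study the unregularized population objective, with the inner student regression solved exactly and radii extending to zero. We do not analyze the alternating optimization. The best constant in (2) is not determined exactly. We make no optimality claim for $D=1$, or for the KL bound at $D=2$.

## Appendix A. Proofs

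### A.1. Properties of the Kernel

Every derivative of $K_r(x)$ of order $k$ in $(x,r)$ is bounded in absolute value by $C_{k,N,D}\,r^{-k}K_r(x)$. Also, $K_s\le C_{N,D}K_r$ for $r/2\le s\le2r$. Both bounds pass to every marginal $\mu_r$.

The scaling $K_r(x)=r^{-N}K_1(x/r)$ gives $\partial_rK_r=-\nabla_x\cdot(xK_r/r)$. Hence
$$\partial_r\mu_r=-\nabla_x\cdot j_\mu,\qquad j_\mu=\int\frac{x-y}{r}K_r(x-y)\,\mu(dy)=\frac{\mu_rf_\mu}{\sqrt D}.\tag{5}$$

The function $F=(|x|^2+r^2)^{-(N+D)/2}$ is the Newtonian kernel of $\mathbb R^{N+D+2}$, so $\Delta_xF+\partial_r^2F+\frac{D+1}r\partial_rF=0$. Applying the product rule to $r^DF$ gives
$$\mathcal A\mu_r=0,\qquad \mathcal A=\Delta_x+\partial_r^2-\frac{D-1}r\partial_r.\tag{6}$$
This is an extension equation of the type studied by Caffarelli & Silvestre (2007).

Since $K_r$ is radially decreasing, two of its translates cross at the bisecting hyperplane. The density of $T$ is at most $\mathbb E[S^{-1}]/\sqrt{2\pi}\le1/\sqrt{2\pi}$. Therefore
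$$\mathrm{TV}\big(K_r(\cdot-y),K_r(\cdot-y')\big)=\mathbb P\Big(|T|\le\frac{|y-y'|}{2\sigma}\Big)\le\frac{|y-y'|}{\sqrt{2\pi}\,\sigma}.\tag{7}$$
For $r=R$ and $y,y'\in\Omega$, the left side is at most $1-\kappa$.

### A.2. The Dissipation Inequality

**Lemma A.1** (Dissipation Is Bounded by the Averaged Loss). *Let $\mu=a_0\nu$ be probability measures, with $a_0$ taking values in a compact interval. Let $\phi$ be smooth and convex near that interval. Put*
$$a=\frac{\mu_r}{\nu_r},\qquad H(r)=\int\phi(a)\,\nu_r\,dx,\qquad \tilde\ell_r=\int a\phi''(a)\,|f_\mu-f_\nu|^2\mu_r\,dx.$$
*Then $H\in C^2(0,\infty)$, $H(0+)=\int\phi(a_0)\,d\nu$, and*
$$0\le-rH'(r)\le\frac D{r^D}\int_0^rs^{D-1}\tilde\ell_s\,ds.\tag{8}$$

*Proof.* **Step 1: Regularity and the boundary value.** For $y\sim\nu$, we have $a(x_r,r)=\mathbb E[a_0(y)\mid x_r]$, so $a$ takes values in the same interval as $a_0$. For bounded continuous $u$,
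$$\|a_0(y)-a(x_r,r)\|_{2}\le\|a_0(y)-u(x_r)\|_2\longrightarrow\|a_0-u\|_{L^2(\nu)}\qquad(r\to0).$$
Such $u$ are dense in $L^2(\nu)$. Thus $a(x_r,r)\to a_0(y)$ in $L^2$, which gives the value of $H(0+)$.

Let $\Psi=\nu_r\phi(a)$. By §A.1, its derivatives of order $k\le2$ are $O(r^{-k}\nu_r)$. We may therefore differentiate $H$ twice under the integral. We also get $|H'(r)|\le C/r$ and $\int\Delta_x\Psi\,dx=0$.

**Step 2: The elliptic equation.** By (6), $\mathcal A\nu_r=\mathcal A(a\nu_r)=0$. The chain rule then gives
$$\mathcal A\Psi=\phi''(a)\,|\nabla_{x,r}a|^2\,\nu_r.$$
Integrating in $x$ and dropping the radial derivative, we obtain
$$H''-\frac{D-1}rH'\ge I(r):=\int\phi''(a)|\nabla_xa|^2\nu_r\,dx.\tag{9}$$
In particular, $r^{1-D}H'$ is nondecreasing. If $H'(r_0)>0$, then $H'\ge H'(r_0)$ on $[r_0,\infty)$, which is impossible because $H$ is bounded. So $H'\le0$.

**Step 3: The continuity equation.** Fix $r$ with $\tilde\ell_r<\infty$. By (5),
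$$\partial_r\Psi=-\nabla_x\cdot\big[\phi'(a)j_\mu+(\phi(a)-a\phi'(a))j_\nu\big]+\frac{\mu_r}{\sqrt D}\,\phi''(a)\,\nabla_xa\cdot(f_\mu-f_\nu).$$
By Cauchy–Schwarz, the last term has $L^1$ norm at most $(I\tilde\ell_r/D)^{1/2}$.

The divergence term integrates to zero. Indeed, $|z|K_r(z)\le C_r(1+|z|)^{-N}$, so the integral of $|j_\mu|+|j_\nu|$ over a ball of radius $2B$ is $O(\log B)$. Test against a cutoff that equals one on the ball of radius $B$, vanishes outside radius $2B$, and has gradient $O(1/B)$. The divergence term contributes $O(B^{-1}\log B)$, which tends to zero. Hence
$$|H'(r)|\le\big(I(r)\,\tilde\ell_r/D\big)^{1/2}.\tag{10}$$

**Step 4: Eliminating $I$.** Let $J=-H'$. By (10), the arithmetic–geometric mean inequality and (9),
$$2J\le\frac{\tilde\ell_r}r+\frac{rI}D\le\frac{\tilde\ell_r}r-\frac rDJ'+\frac{D-1}DJ.$$
This also holds when $\tilde\ell_r=\infty$. Rearranging gives
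$$(r^{D+1}J)'\le D\,r^{D-1}\tilde\ell_r.$$
By Step 1, $r^{D+1}J\to0$ as $r\to0$. Integration proves (8). ∎

### A.3. Proof of Theorem 3.1

**Step 1: Comparable measures.** Suppose that $d\mu/d\nu$ is bounded above and away from zero. Apply Lemma A.1 with $\phi(a)=a\log a$, for which $\tilde\ell_r=\ell_r(\mu;f_\nu)$. Dividing (8) by $r$ and integrating gives
$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu_R\|\nu_R)\le\int_0^R\Big(1-\frac{s^D}{R^D}\Big)\ell_s(\mu;f_\nu)\,\frac{ds}s.$$
The chain rule for the joint laws of $(y,x_R)$ reads
$$\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu_R\|\nu_R)+\int\mathrm{KL}(\mu^{x,R}\|\nu^{x,R})\,\mu_R(x)\,dx,\tag{11}$$
so (3) follows. Moreover,
$$\mathrm{KL}(\mu_R\|\nu_R)\le\int(a-1)(\mu_R-\nu_R)\,dx\le C\|\mu_R-\nu_R\|_1.$$
The right side tends to zero as $R\to\infty$, by (7) and dominated convergence. This proves (2).

**Step 2: Arbitrary measures.** For $0<t<\frac12$, the measures $\mu'=(1-t)\mu+t\nu$ and $\nu'=t\mu+(1-t)\nu$ are comparable. Since $\mu_rf_\mu$ is linear in $\mu$,
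$$f_{\mu'}-f_{\nu'}=\frac{(1-2t)\,\mu_r\nu_r}{\mu'_r\,\nu'_r}\,(f_\mu-f_\nu).$$
Using $\mu_r'\ge(1-t)\mu_r$, $\nu'_r\ge(1-t)\nu_r$ and $1-2t\le(1-t)^2$, we obtain
$$\ell_r(\mu';f_{\nu'})\le\frac{(1-2t)^2}{(1-t)^3}\,\ell_r(\mu;f_\nu)\le\ell_r(\mu;f_\nu).$$
Apply Step 1 to $(\mu',\nu')$ and let $t\to0$. The measures, and their posteriors at each $x$, converge in total variation. The marginals converge pointwise. Joint lower semicontinuity of KL and Fatou's lemma give (2) and (3). ∎

### A.4. Proof of Theorem 3.2

*Part (a).* We use the following contraction theorem (Polyanskiy & Wu, 2017, Theorem 1). If any two output laws of a Markov kernel $K$ are within total variation $\eta$, then $\mathrm{KL}(\mu K\|\nu K)\le\eta\,\mathrm{KL}(\mu\|\nu)$.

Assume that the loss is finite. By (3), $\mu^{x,R}\ll\nu^{x,R}$ for some $x$. Hence $\mu\ll\nu$, and $\mu$ is supported in $\Omega$. The ratio $K_R(x-y)/K_R(x-y')$ is bounded over $x\in\mathbb R^N$ and $y,y'\in\Omega$, so $\mathrm{KL}(\mu_R\|\nu_R)<\infty$. By (3) and (11), $\mathrm{KL}(\mu\|\nu)$ is finite too. The contraction theorem and (7) now give
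$$\mathrm{KL}(\mu\|\nu)\le(1-\kappa)\,\mathrm{KL}(\mu\|\nu)+\mathcal L_{\log}(\mu;f_\nu),$$
which proves (a).

*Parts (b) and (c).* Write $\ell_r=\ell_r(\mu;f_\nu)$, and assume $L=\mathcal L_{\rm unif}(\mu;f_\nu)<\infty$. We first confine $\mu$ to $\Omega$. We then express the error of a Lipschitz test function as an integral over radii and apply a weighted Cauchy–Schwarz inequality.

**Step 1: The generator is supported in $\Omega$.** Let $y\sim\mu$. For $\delta>0$, we have $\sup_{|z|>\delta}|z|K_r(z)\le C_\delta r^D$, and so
$$|\hat y_\mu(x,r)-x|\le\delta+C_\delta r^D/\mu_r(x).$$
For any fixed ball $\mathcal B$,
$$\mathbb P\big(x_r\in\mathcal B,\ \mu_r(x_r)\le r^{D/2}\big)\le r^{D/2}\operatorname{vol}(\mathcal B).$$
Since $x_r\to y$, these bounds show that $\hat y_\mu(x_r,r)\to y$ in probability as $r\to0$. By convexity, $\hat y_\nu\in\Omega$. If $\mu(\Omega)<1$, it follows that
$$\ell_r\ge\sigma^{-2}\,\mathbb E\operatorname{dist}(\hat y_\mu(x_r,r),\Omega)^2\ge c\,r^{-2}$$
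for some $c>0$ and all small $r$. This contradicts $L<\infty$.

**Step 2: A positive bilinear form.** Let $m=(\mu+\nu)/2$, and from now on let $y\sim m$. For bounded Borel functions $g,g'$, set
$$V_r(g,g')=\mathbb E\operatorname{Cov}\big(g(y),g'(y)\mid x_r\big),\qquad Q_r=\partial_rV_r.$$
Apply Lemma A.1 with reference measure $m$, with $\phi(a)=(a-1)^2$, and with $a_0=1+\epsilon(g-\int g\,dm)$ for small $\epsilon>0$. Then $H(r)=\epsilon^2(\operatorname{Var}_mg-V_r(g,g))$. By the lemma and polarization, $V_{0+}=0$, and $Q_r$ exists and is positive semidefinite.

Let $h=d\mu/dm-1$, so that $|h|\le1$ and $\mu-\nu=2hm$. With $\theta=\mu_r/(\mu_r+\nu_r)$, we have $\mu_r/m_r=2\theta$ and $f_\mu-f_m=(1-\theta)(f_\mu-f_\nu)$. Since $4\theta(1-\theta)^2\le16/27$, the lemma applied to $(\mu,m)$ gives
$$rQ_r(h,h)\le\frac{16}{27}\,\frac D{r^D}\int_0^rs^{D-1}\ell_s\,ds.\tag{12}$$

**Step 3: Representing a test function.** Let $u$ be $1$-Lipschitz on $\Omega$ with $\int u\,dm=0$. Define a Markov operator on $\Omega$ by
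$$Pg(y)=\int K_R(x-y)\Big(\int g\,dm^{x,R}\Big)dx.$$
It preserves $m$. By (7),
$$\operatorname{osc}(Pg)\le(1-\kappa)\operatorname{osc}(g),\qquad \operatorname{Lip}(Pg)\le\frac{\operatorname{osc}(g)}{\sqrt{2\pi}\,\sigma_{\max}}.$$
Each $P^ku$ has mean zero and oscillation at most $(1-\kappa)^kM$. Thus $g=\sum_{k\ge0}P^ku$ converges uniformly, satisfies $g-Pg=u$, and has $\operatorname{Lip}(g)\le\Gamma$. For this $g$,
$$\frac12\int u\,d(\mu-\nu)=\int(g-Pg)\,h\,dm=V_R(g,h)=\int_0^RQ_r(g,h)\,dr.\tag{13}$$
Let $\Pi$ be the Euclidean projection onto $\Omega$. Using $g(\Pi x_r)$ as an estimator of $g(y)$ gives
$$V_r(g,g)\le\Gamma^2\,\mathbb E|\Pi(y+\sigma Z)-y|^2.\tag{14}$$

**Step 4: The case $D\ge2$.** Integrating (12) yields
$$\int_0^R\sigma\,Q_r(h,h)\,dr\le\frac{16}{27}\,\frac D{D-1}\,\sigma_{\max}L\le\frac{32}{27}\,\sigma_{\max}L.\tag{15}$$

For the other factor we use the relation between width and integrated projection error (Pathak & Zhivotovskiy, 2026; see also Zadik, 2026), whose short proof we include. For fixed $y$ and $Z$, the function
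$$\Phi(s)=\max_{v\in\Omega}\Big\{\langle Z,v-y\rangle-\frac s2|v-y|^2\Big\}$$
is convex and nonnegative. For $s>0$, its unique maximizer is $\Pi(y+Z/s)$, so $\Phi'(s)=-\frac12|\Pi(y+Z/s)-y|^2$. Substituting $s=1/\sigma$ gives
$$\int_0^\infty|\Pi(y+\sigma Z)-y|^2\,\frac{d\sigma}{\sigma^2}\le2\Phi(0).$$
Here $\mathbb E\Phi(0)=w\,\mathbb ES\le\sqrt\pi\,w$, because $\mathbb ES=\sqrt\pi$ for $D=2$ and $\mathbb ES^2=D/(D-2)\le3$ for $D\ge3$. Tonelli's theorem and (14) give
$$\int_0^R\frac{Q_r(g,g)}\sigma\,dr\le\int_0^\infty V_{\sigma\sqrt D}(g,g)\,\frac{d\sigma}{\sigma^2}\le2\sqrt\pi\,\Gamma^2w.\tag{16}$$

Apply Cauchy–Schwarz in (13), using (15) and (16), and take the supremum over $u$. Kantorovich–Rubinstein duality gives
$$W_1(\mu,\nu)^2\le4\cdot2\sqrt\pi\cdot\frac{32}{27}\,\Gamma^2w\,\sigma_{\max}L\le17\,\Gamma^2w\,\sigma_{\max}L.$$

**Step 5: The case $D=1$.** Put $\Lambda=RL$. By (12), $Q_r(h,h)\le\Lambda/r^2$. Also $\int_0^RQ_r(h,h)\,dr\le1$. Splitting at $r=\Lambda$ gives
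$$\int_0^R(r+\Lambda)\,Q_r(h,h)\,dr\le2\Lambda\big(1+\log_+(1/L)\big).$$
Since $\mathbb P(|Z|>t)\le C_N/t$, estimate (14) gives
$$V_r(g,g)\le\Gamma^2\,\mathbb E\min(M^2,r^2|Z|^2)\le C\min(r,1).$$
Therefore
$$\int_0^R\frac{Q_r(g,g)}{r+\Lambda}\,dr\le\int_0^\infty\frac{V_r(g,g)}{(r+\Lambda)^2}\,dr\le C\log(1+1/\Lambda).$$
Cauchy–Schwarz in (13), now with weight $r+\Lambda$, proves (c). ∎

### A.5. Proof of Theorem 3.3

We adapt the argument of Csiszár (1975) for information projections.

**Step 1: A variance identity.** For $m=t\mu+(1-t)\nu$, the flow $f_m$ is the average of $f_\mu$ and $f_\nu$ with weights proportional to $t\mu_r$ and $(1-t)\nu_r$. Integrating the pointwise bias–variance decomposition gives, in $[0,\infty]$,
$$t\mathcal L(\mu;f)+(1-t)\mathcal L(\nu;f)=\mathcal L(m;f)+t\mathcal L(\mu;f_m)+(1-t)\mathcal L(\nu;f_m).\tag{17}$$

**Step 2: Part (a).** Under weak convergence of $\mu$, both $\mu_r(x)$ and $f_\mu(x,r)$ converge pointwise. By Fatou's lemma, $\mathcal L(\cdot\,;f)$ is lower semicontinuous. Since $\mathcal C$ is compact, a minimizer $\mu^*$ exists.

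Use (17) with $\mu^*$ in place of $\nu$. Then $m\in\mathcal C$, so $\mathcal L(m;f)\ge\mathcal L(\mu^*;f)$. Dropping the last term and dividing by $t$ gives
$$\mathcal L(\mu;f_m)\le\mathcal L(\mu;f)-\mathcal L(\mu^*;f).$$
As $t\to0$, we have $f_m\to f_{\mu^*}$ pointwise, and Fatou's lemma proves (4). Any other minimizer $\mu$ satisfies $\mathcal L(\mu;f_{\mu^*})=0$, so it equals $\mu^*$ by Theorem 3.1. The remaining claims follow from (4) and Theorem 3.2.

**Step 3: Part (b).** With $t=\frac12$, identity (17) gives
$$\mathcal L(\mu;f_m)+\mathcal L(\nu;f_m)\le\mathcal L(\mu;f)+\mathcal L(\nu;f).$$
Apply Theorem 3.2 to the pairs $(\mu,m)$ and $(\nu,m)$. Pinsker's inequality gives $\mathrm{KL}(\mu\|m)+\mathrm{KL}(\nu\|m)\ge\mathrm{TV}(\mu,\nu)^2$. Duality gives $W_1(\mu,m)=W_1(\nu,m)=\frac12W_1(\mu,\nu)$. Both bounds follow. ∎

### A.6. Proofs of the Sharpness Results

We use one formula twice. Let $\mu=(1+\varepsilon h)\nu$, where $|h|\le1$, $\int h\,d\nu=0$ and $0<\varepsilon\le1$. With expectations taken under $y\sim\nu$, Bayes' rule gives
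$$\ell_r(\mu;f_\nu)=\varepsilon^2\,\mathbb E\,\frac{|\operatorname{Cov}(h(y),Z\mid x_r)|^2}{1+\varepsilon\,\mathbb E[h(y)\mid x_r]}.\tag{18}$$

*Proof of Proposition 4.1.* Center $\Omega$ at the origin. Let $\nu$ have density $\rho=\beta^2$, where $\beta$ is smooth, even and supported in $\Omega$. Then $\nu$ has finite Fisher information. Put
$$h_k(y)=\sin(ky_1),\qquad\mu^k=(1+\varepsilon h_k)\nu,\qquad\psi(s)=\mathbb E\cos(sT).$$
At noise level $\sigma=s/k$, define $U_k=\operatorname{Cov}(h_k(y),Z\mid x_r)$ and $c_k(s)=\mathbb E|U_k|^2$.

**Step 1: $c_k(s)\le C\min(s^{1/2},s^{-2})$, uniformly in $k$.** We have
$$U_k=\mathbb E\big[(h_k(y)-h_k(x_r))(Z-\mathbb E[Z\mid x_r])\mid x_r\big]$$
and $|h_k(y)-h_k(x_r)|\le2(s|Z|)^{1/4}$. The inequalities of Jensen and Hölder give $c_k(s)\le16s^{1/2}\,\mathbb E|Z|^{5/2}$, which is finite for $D\ge3$.

For the other bound, write $U_k=-\sigma^{-1}\mathbb E[h_k(y)(y-\hat y_\nu)\mid x_r]$. Integration by parts in $y_1$ gives
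$$U_k=-\frac1s\,\mathbb E\Big[\cos(ky_1)\Big(e_1+(y-\hat y_\nu)\,\partial_{y_1}\log\big(K_r(x_r-y)\rho(y)\big)\Big)\Bigm|x_r\Big].$$
The kernel term is bounded in $L^2$ because $|\nabla\log K_r|\le C/\sigma$ and $\mathbb E|y-\hat y_\nu|^2\le\sigma^2\mathbb E|Z|^2$. The density term is bounded in $L^2$ because $|y-\hat y_\nu|\le M$ and the Fisher information is finite. Hence $c_k(s)\le C/s^2$.

**Step 2: $c_k(s)\to\frac12\psi'(s)^2$.** Given $x_r=x$, the law of $Z$ has density $\rho(x-\sigma z)/\nu_r(x)$ relative to its unconditional law. If $\rho(x)>0$, this ratio tends boundedly to one as $k\to\infty$. Therefore
$$U_k(x)=\mathbb E[Z\sin(kx_1-sZ_1)]+o(1)=\psi'(s)\cos(kx_1)\,e_1+o(1).$$
Since $\nu_r\to\rho$ in $L^1$, the error tends to zero in probability. The variables $|U_k|^2\le\mathbb E[|Z|^2\mid x_r]$ are uniformly integrable. The claim follows from the Riemann–Lebesgue lemma.

**Step 3: The limiting integral.** We have $\psi'(s)=-s\,\mathbb E[S^2e^{-s^2S^2/2}]$. With $\tilde S$ an independent copy of $S$,
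$$\int_0^\infty\psi'(s)^2\,\frac{ds}s=\mathbb E\frac1{S^{-2}+\tilde S^{-2}}=\mathbb E\frac D{\chi^2_{2D}}=\frac D{2(D-1)}.$$
By (18) and dominated convergence,
$$\limsup_k\int_0^\infty\ell_r(\mu^k;f_\nu)\,\frac{dr}r\le\frac{\varepsilon^2}{4(1-\varepsilon)}\,\frac D{D-1}.$$
Taylor's theorem gives
$$\mathrm{KL}(\mu^k\|\nu)\ge\frac{\varepsilon^2}{2(1+\varepsilon)}\int h_k^2\,d\nu\longrightarrow\frac{\varepsilon^2}{4(1+\varepsilon)}.$$
This proves the first claim. Step 1 and (18) also give $\mathcal L_{\rm unif}(\mu^k;f_\nu)=O(1/k)$, whereas $\mathrm{TV}(\mu^k,\nu)=\frac\varepsilon2\int|h_k|\,d\nu\to\varepsilon/\pi$. ∎

*Proof of Proposition 4.2.* Put $p=K_r(\cdot-b)$, $q=K_r(\cdot-b')$ and $v=M/(2\sigma)$. By reflection symmetry and (7),
$$\ell_r=4v^2\int\frac{pq^2}{(p+q)^2}=2v^2\int\frac{pq}{p+q}\le2v^2\int\min(p,q)=2v^2\,\mathbb P(|T|>v).$$
With $v_0=M/(2\sigma_{\max})$, this yields
$$\mathcal L_{\log}\le\int_{v_0}^\infty2v\,\mathbb P(|T|>v)\,dv=\kappa\,\mathbb E\big[T^2-v_0^2\bigm||T|>v_0\big].$$
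The variable $Y=D+T^2$ has density proportional to $t^{-D/2-1}\sqrt{t/(t-D)}$ on $t>D$, and the square-root factor is decreasing. So, conditioned on $Y>t_0:=D+v_0^2$, it is stochastically dominated by the Pareto law of index $D/2$ on $(t_0,\infty)$. Consequently,
$$\mathbb E[Y-t_0\mid Y>t_0]\le\frac{2t_0}{D-2}\le6\Big(1+\frac{M^2}{4R^2}\Big).$$
For Gaussian noise, the same calculation with $\mathbb P(|G_1|>v)\le e^{-v^2/2}$ bounds the loss by $2e^{-v_0^2/2}$. ∎

*Proof of Proposition 4.3.* For $N\ge2n$, let $\Omega$ be the convex hull of $e_1,\dots,e_{2n}$. Its width is $\mathbb E\max_{i\le2n}G_i\asymp\sqrt{\log n}$. Let $\nu$ be uniform on the vertices. Let $h=1$ on the first $n$ vertices and $h=-1$ on the others, and put $\mu^\varepsilon=(1+\varepsilon h)\nu$. Then $W_1(\mu^\varepsilon,\nu)=\varepsilon/\sqrt2$.

Write $d_N(\sigma)=\sigma^2\ell_r(\mu^1;f_\nu)$ for the mean squared difference between the denoisers of $\mu^1$ and $\nu$. By (18), for $\varepsilon\le\frac12$,
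$$\sigma_{\max}\mathcal L_{\rm unif}(\mu^\varepsilon;f_\nu)\le4\varepsilon^2\int_0^\infty d_N(\sigma)\,\frac{d\sigma}{\sigma^2}.$$
It suffices to bound this integral by $C/\sqrt{\log n}$ for large $N$, with $C$ absolute.

**Step 1: Reduction to Gaussian noise.** Split $x_r=(x_\parallel,x_\perp)$ after coordinate $2n$. The likelihood of $e_i$ is proportional to
$$\Big(1+\frac{|x_\parallel-e_i|^2}{r^2+|x_\perp|^2}\Big)^{-(N+D)/2}.$$
As $N\to\infty$, we have $|x_\perp|^2/N\to\sigma^2S^2$ almost surely. The likelihood therefore tends to $\exp(-|x_\parallel-e_i|^2/(2\sigma^2S^2))$. By bounded convergence, $d_N(\sigma)\to\mathbb E\,d_G(\sigma S)$, where $d_G$ is defined in §2.3 for the pair $(\mu^1,\nu)$.

Comparing each denoiser with the nearest-vertex rule, and using $\mu^1\le2\nu$, gives
$$d_N(\sigma)\le Cn\,\mathbb P\big(T>1/(\sqrt2\,\sigma)\big).$$
This is integrable against $d\sigma/\sigma^2$ for $D\ge2$. Dominated convergence and (1) now yield
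$$\int_0^\infty d_N(\sigma)\,\frac{d\sigma}{\sigma^2}\longrightarrow\mathbb ES\int_0^\infty d_G(t)\,\frac{dt}{t^2}=\mathbb ES\int_0^\infty H_G(t)\,dt,$$
where $H_G(t)=\mathrm{KL}(\mu^1*\gamma_t\|\nu*\gamma_t)$.

**Step 2: The Gaussian integral.** Put $p=\mu^1*\gamma_t$ and $q=\nu*\gamma_t$. Since $p\le2q$, we have $H_G\le\log2$, and also
$$H_G(t)\le\chi^2(p\|q)\le6\|\sqrt p-\sqrt q\|_2^2\le12\big[\chi^2(p\|\gamma_t)+\chi^2(q\|\gamma_t)\big]=\frac{18\,(e^{1/t^2}-1)}n.$$
For $t\ge t_*:=\sqrt{2/\log n}$, the right side is at most $18/(\sqrt n\,t^2)$. Hence
$$\int_0^\infty H_G(t)\,dt\le t_*\log2+\frac{18}{\sqrt n\,t_*}\le\frac C{\sqrt{\log n}}.$$
Since $\mathbb ES\le\sqrt\pi$, taking $N$ large completes the proof. ∎
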